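\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\e}{\mathrm{e}}

\title{The Grundmann--M\"oller Formula Is the Unique Minimal\\ Cubature Formula on a High-Dimensional Simplex}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
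A cubature formula integrates all polynomials up to a given degree using finitely many function values, and its cost is the number of nodes. In 1978, Grundmann and M\"oller gave a formula of degree $2s+1$ for the $d$-simplex with $\binom{d+s+1}{s}$ nodes, and conjectured that this number is the minimum when $d\ge 2s$. We prove their conjecture for $d\ge 20s\ln(5s)$, which is the conjectured range up to a logarithmic factor. We also prove it for $d\ge 2s^2+3s-1$, which is better for small $s$. In both ranges, every other formula has strictly more nodes, even if complex nodes and weights are allowed. In the same ranges, we determine the Waring rank of the complete homogeneous symmetric polynomial of odd degree, and we show that its Waring decomposition is unique.
\end{abstract}

\section{Introduction}

Exact integration over a simplex is a basic operation in finite-element methods and in volume computations. In mixed-integer nonlinear optimization, Xu and Lee \cite{XL} use it to compare perspective and na\"{i}ve relaxations. Their survey \cite[Sec.~3.5]{XL} records the main open question about its cost: how many function values are needed to integrate all polynomials of degree at most $q$? They also connect this question with the Waring problem for forms.

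For odd degree $q=2s+1$, Grundmann and M\"oller \cite[Thm.~4]{GM} proved that every polynomial $f$ of degree at most $q$ satisfies
\begin{equation}\label{eq:GM}
\int_{\Delta_d} f(\bx)\,d\bx=\sum_{j=0}^{s}\frac{(-1)^j(q+d-2j)^q}{2^{2s}\,j!\,(q+d-j)!}
\sum_{\substack{k_0,\dots,k_d\in\Z_{\ge0}\\ k_0+\dots+k_d=s-j}}
f\left(\frac{2k_1+1}{q+d-2j},\dots,\frac{2k_d+1}{q+d-2j}\right),
\end{equation}
where $\Delta_d$ is the standard $d$-simplex. This formula has
\[
N:=\binom{d+s+1}{s}
\]
nodes. They conjectured that no formula of degree $2s+1$ has fewer when $d\ge 2s$ (see \cite[Sec.~3.5]{XL}). Some condition on $d$ is needed. For example, the triangle has a formula of degree five with $7$ nodes, while $N=10$.

The classical lower bound is $\binom{d+s}{s}$ (see \cite{Stroud}), which is less than $N$ by $\binom{d+s}{s-1}$. For refinements in odd degree, see \cite{Moller,DST}. The conjecture has also appeared in algebraic form. Boij, Migliore, Mir\'o-Roig and Nagel \cite[Thm.~3.2]{BMMN} wrote the complete homogeneous symmetric polynomial $h_{2s+1}$ in $d+1$ variables as a combination of $N$ powers of linear forms, and their identity is equivalent to \eqref{eq:GM}. They expected it to be shortest when the number of variables exceeds the degree, and they proved this for cubics. The analogous question for elementary symmetric polynomials is settled in \cite{Lee,HJKKS}. We know of no pair with $s\ge2$ and $d\ge 2s$ for which the conjecture of Grundmann and M\"oller had been decided.

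We prove that \eqref{eq:GM} has the fewest nodes, and that it is the only formula with that many, whenever
\begin{equation}\label{eq:range}
d\ \ge\ d_0(s):=\min\left\{2s^2+3s-1,\ 20s\ln(5s)\right\}
\end{equation}
(Theorem~\ref{thm:main}). We make no assumption of symmetry, positivity or location on the competing formula. We do not settle the dimensions $2s\le d<d_0(s)$.

\medskip
\noindent{\bf Organization and contributions.}
The difference of two formulae annihilates all polynomials of degree at most $2s+1$. We show that fewer than half of the nodes of such a difference can be nodes of \eqref{eq:GM}. The difficulty is that the nodes of \eqref{eq:GM} impose dependent conditions on polynomials of degree $s$. In Section~\ref{sec:dep}, we show that spaces of these dependencies expand under multiplication by linear forms, and we bound their dimension. In Section~\ref{sec:growth}, we use the expansion to show that a competing formula with at most $N$ nodes would give a space of functions that is nearly invariant under such multiplication. In Section~\ref{sec:main}, we rule this out with explicit equations for the nodes, and we derive the consequences for cubature and Waring rank. Section~\ref{sec:conc} describes what remains open.

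\medskip
\noindent{\bf Notation.}
Vectors are in boldface, $\be_j$ is a unit vector, and $\Delta_d:=\{\bx\in\R^d_{\ge0}:\sum_j x_j\le1\}$. A \emph{form} is a homogeneous polynomial. For a finite set $U$, we write $\C^U$ for the algebra of functions on $U$. For $T\subseteq U$, we identify $\C^T$ with the functions vanishing off $T$. For subspaces $S,S'\subseteq\C^U$, the space $SS'$ is the span of all products, and $S|_T$ is the space of restrictions to $T$. Throughout, $s\ge1$, $d\ge2s$, and
\[
\kappa:=\frac{d+2}{s}-1>1 .
\]

\medskip

We describe the nodes projectively, with one redundant coordinate. Let $I:=\{0,\dots,d+1\}$ and
\[
K:=\{\bk\in\Z_{\ge0}^I:\|\bk\|_1=s\},\qquad E:=\Big\{\bx\in\C^I:\sum_{j\in I}x_j=0\Big\},
\]
so that $|K|=N$. Dropping the last coordinate identifies $E$ with $\C^{d+1}$. Fix $a_0,\dots,a_d>0$, let $a_{d+1}:=-s-\sum_{j=0}^d a_j$, and put
\[
\bz_{\bk}:=\bk+\ba\in E,\qquad \bk\in K.
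\]
Any two elements of $K$ have a common zero coordinate, and no $a_j$ is zero. Hence the $\bz_\bk$ represent $N$ distinct points of the projective space $\mathbb P(E)$. We call this set $Z$, and we identify it with $K$. When $a_0=\dots=a_d=\frac12$, the first $d+1$ coordinates of $\bz_\bk$ are proportional to the barycentric coordinates of the node in \eqref{eq:GM} with $j=k_{d+1}$.

A \emph{null rule} is a nonempty finite set $U\subset\mathbb P(E)$, with representatives $\bu$ and nonzero weights $\mu_\bu\in\C$, such that
\begin{equation}\label{eq:null}
\sum_{\bu\in U}\mu_\bu F(\bu)=0\quad\text{for every form $F$ of degree $2s+1$ on $E$.}
\end{equation}
Our goal is to prove that $|U\setminus Z|>|U\cap Z|$ for every null rule.

\section{Dependencies among the nodes}\label{sec:dep}

For $T\subseteq K$, let $\cH_r(T)\subseteq\C^T$ consist of the functions $\bk\mapsto F(\bz_\bk)$, where $F$ is a form of degree $r$. Let $\cN_r(T)$ be its annihilator under the standard bilinear pairing on $\C^T$, and define the \emph{defect}
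\[
\delta_r(T):=\dim\cN_r(T)=|T|-\dim\cH_r(T).
\]
For $T'\subseteq T$, we have $\dim\cH_r(T)\ge\dim\cH_r(T')$, and so
\begin{equation}\label{eq:delete}
\delta_r(T)\le|T\setminus T'|+\delta_r(T').
\end{equation}

We call $T$ \emph{$r$-independent} if every function on $T$ is given by a polynomial in $\bk$, not necessarily homogeneous, of degree at most $r$. Every $T\subseteq K$ is $s$-independent, because $\bk'\mapsto\prod_j\binom{k'_j}{k_j}$ is the indicator function of $\bk$ on $K$. The defect $\delta_s(T)$ can still be positive, because the constant function need not lie in $\cH_1(T)$. This does not happen on the subsets
\[
T^j:=\{\bk\in T:k_j=0\},\qquad j\in I.
\]

\begin{lemma}\label{lem:face}
Suppose that $T\subseteq K$.
\begin{enumerate}
\item[(a)] If $T$ is $r$-independent, then $\delta_r(T^j)=0$ for every $j\in I$.
\item[(b)] Some $j\in I$ has $|T^j|\ge\frac{\kappa}{\kappa+1}|T|$. Consequently, $\delta_s(T)\le|T|/(\kappa+1)$.
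\end{enumerate}
\end{lemma}
\begin{proof}
(a) For $\bk\in T^j$, the linear forms $x_j/a_j$ and $x_l-a_lx_j/a_j$ take the values $1$ and $k_l$ at $\bz_\bk$. So every polynomial in $\bk$ of degree at most $r$ restricts to an element of $\cH_r(T^j)$.

(b) Each $\bk$ has at most $s$ nonzero coordinates. So the average of $|T\setminus T^j|$ over $j\in I$ is at most $s|T|/(d+2)=|T|/(\kappa+1)$. The bound on the defect follows from (a) and \eqref{eq:delete}.
\end{proof}

\begin{lemma}\label{lem:expand}
Suppose that $T$ is $r$-independent, with $r\ge1$. Then every subspace $M\subseteq\cN_r(T)$ satisfies
\[
\dim M\cH_1(T)\ge\kappa\dim M.
\]
In particular, $\delta_{r-1}(T)\ge\kappa\,\delta_r(T)$.
\end{lemma}
\begin{proof}
Order $T$, and define the leading point of a nonzero function to be the first point at which it is nonzero. The number of leading points of a subspace equals its dimension.

Multiplication by the coordinate function $k_j$ is injective on $M$. Indeed, an element of its kernel lies in $\cN_r(T^j)$, which is zero by Lemma~\ref{lem:face}(a). So $k_jM$ has $\dim M$ leading points, and all of them have $k_j\ne0$. Each point of $T$ is therefore a leading point for at most $s$ of the $d+2$ spaces $k_jM$. All of these spaces lie in $M+M\cH_1(T)$, because $k_j+a_j\in\cH_1(T)$. Hence
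\[
\dim M+\dim M\cH_1(T)\ge\frac{d+2}{s}\dim M.
\]
The last assertion follows from $\cN_r(T)\cH_1(T)\subseteq\cN_{r-1}(T)$.
\end{proof}

Next, we show that points with a large coordinate contribute little to the defect. Fix positive numbers $\theta_j$, $j\in I$. For $1\le r\le s$, let $T_r$ be the set of $\bk\in T$ for which some $i\in I$ satisfies
\begin{equation}\label{eq:stable}
\theta_i(k_i-r)>\theta_jk_j\quad\text{for all }j\ne i.
\end{equation}
Such an $i$ has $k_i>r$, and it is the unique maximizer of $\theta_jk_j$. We call it the \emph{index} of $\bk$. With $T_0:=T$, we have $T_0\supseteq T_1\supseteq\dots\supseteq T_s=\emptyset$.

\begin{lemma}\label{lem:stable}
The set $T_r$ is $(s-r)$-independent, for $0\le r\le s$.
\end{lemma}
\begin{proof}
We may assume that $r\ge1$. For $\bk\in T_r$ with index $i$, the polynomial
\[
\pi_\bk(\bk'):=\binom{k_i'}{k_i-r}\prod_{j\ne i}\binom{k'_j}{k_j}
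\]
has degree $s-r$. It is nonzero at $\bk'\in K$ exactly when $\bk'\ge\bk-r\be_i$, and in particular at $\bk$.

Suppose that it is nonzero at some $\bk'\in T_r\setminus\{\bk\}$. Because $\|\bk'\|_1=\|\bk\|_1$, we have $k_i'<k_i$, and $k_j'\le k_j+r$ for all $j$. If $\bk'$ had index $j\ne i$, then
\[
\theta_j(k_j'-r)>\theta_ik_i'\ge\theta_i(k_i-r)>\theta_jk_j\ge\theta_j(k_j'-r),
\]
which is impossible. So $\bk'$ has index $i$, and $\max_j\theta_jk_j'<\max_j\theta_jk_j$. When $T_r$ is ordered by this maximum, the matrix $(\pi_\bk(\bk'))_{\bk,\bk'\in T_r}$ is triangular with nonzero diagonal.
\end{proof}

We now choose the $\theta_j$ at random, using exponential clocks as in \cite{BNS}. Let
\[
\omega(T):=\sum_{\bk\in T}\frac1{\|\bk\|_\infty}.
\]

\begin{theorem}\label{thm:defect}
Suppose that $T\subseteq K$. Then
\[
\delta_s(T)\le \e\,(1+\ln s)\,\frac{\kappa}{(\kappa-1)^2}\,\omega(T).
\]
\end{theorem}
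\begin{proof}
By Lemmas~\ref{lem:expand} and \ref{lem:stable} and by \eqref{eq:delete}, for $0\le r<s$ we have
\[
\kappa\,\delta_{s-r}(T_r)\le\delta_{s-r-1}(T_r)\le|T\setminus T_{r+1}|+\delta_{s-r-1}(T_{r+1}).
\]
Because $T_s=\emptyset$, every choice of the $\theta_j$ gives
\begin{equation}\label{eq:telescope}
\delta_s(T)\le\sum_{r=1}^s\kappa^{-r}\,|T\setminus T_r|.
\end{equation}

Let $p:=1+\ln s$, and let $\theta_j:=\xi_j^{-1/p}$, where the $\xi_j$ are independent exponential random variables with mean $1$. For $k_i>r$, condition \eqref{eq:stable} says that $\xi_i/(k_i-r)^p<\xi_j/k_j^p$ for all $j\ne i$ with $k_j>0$. This event has probability
\[
\frac{(k_i-r)^p}{(k_i-r)^p+\sum_{j\ne i}k_j^p}\ge\frac{(k_i-r)^p}{\|\bk\|_p^p},
\]
and the events for different $i$ are disjoint. Therefore, for $\bk\in T$,
\[
\Pr(\bk\notin T_r)
\le\sum_{i:\,k_i>0}\frac{k_i^p-\max\{k_i-r,0\}^p}{\|\bk\|_p^p}
\le pr\sum_{i:\,k_i>0}\frac{k_i^{p-1}}{\|\bk\|_p^p}
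\le\frac{pr\,s^{1/p}}{\|\bk\|_p}
\le\frac{\e\,pr}{\|\bk\|_\infty}.
\]
The third inequality is H\"older's, applied to a sum with at most $s$ terms. Now take expectations in \eqref{eq:telescope}, and use $\sum_{r\ge1}r\kappa^{-r}=\kappa/(\kappa-1)^2$.
\end{proof}

\section{Growth of spaces of functions on a null rule}\label{sec:growth}

\subsection{Basic inequalities}

Fix a null rule $U$, and let
\[
T:=U\cap Z,\qquad Y:=U\setminus Z,\qquad \delta:=\delta_s(T).
\]
Choose a linear form $\ell$ with no zero on $U$. Rescale the representatives so that $\ell(\bu)=1$, and rescale the weights so that \eqref{eq:null} still holds. Let $B\subseteq\C^U$ be the space of restrictions of linear forms. Then $1\in B$, and $B^r$ is the space of restrictions of forms of degree $r$. Let $P:=B^s$.

We take orthogonal complements with respect to the nondegenerate symmetric bilinear form $\langle f,f'\rangle:=\sum_\bu\mu_\bu f(\bu)f'(\bu)$. By \eqref{eq:null},
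\begin{equation}\label{eq:iso}
P\subseteq PB\subseteq P^\perp .
\end{equation}
The space $B^r|_T$ is $\cH_r(T)$ multiplied by a function with no zeros. In the same way, $P^\perp\cap\C^T$ is $\cN_s(T)$ multiplied by a function with no zeros. So $\dim(P^\perp\cap\C^T)=\delta$, and Lemma~\ref{lem:expand} gives
\begin{equation}\label{eq:expand}
\dim MB\ge\kappa\dim M\quad\text{for every subspace }M\subseteq P^\perp\cap\C^T .
\end{equation}

For a subspace $S\subseteq\C^U$, we define
\[
g(S):=\dim SB-\dim S,\qquad t(S):=\dim(S\cap\C^T).
\]
We call $g(S)$ the \emph{growth} of $S$. It is nonnegative, because $S\subseteq SB$.

\begin{lemma}\label{lem:basic}
Suppose that $S$ and $S'$ are subspaces of $\C^U$.
\begin{enumerate}
\item[(a)] The codimension of $S|_T$ in $\C^T$ is $t(S^\perp)$, and
\[
\dim S'-\dim S\le|Y|-|T|+t(S')+t(S^\perp).
\]
\item[(b)] $g(P)\le|Y|-|T|+2\delta$.
\item[(c)] $g(S+S')\le g(S)+g(S')$. Also, $(SB)^\perp B\subseteq S^\perp$ and $g((SB)^\perp)\le g(S)$.
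\item[(d)] If $X$ is a subspace of codimension $c$ in $P$, and $S\subseteq X^\perp$, then
\[
(\kappa-1)\,t(S)\le\kappa c+g(S).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The orthogonal complement of $S|_T$ within $\C^T$ is $S^\perp\cap\C^T$. So $\dim S\ge|T|-t(S^\perp)$. Restriction to $Y$ shows that $\dim S'\le|Y|+t(S')$.

(b) Apply (a) with $S=P$ and $S'=P^\perp$, and use \eqref{eq:iso}.

(c) The space $(S+S')B/(S+S')$ is a quotient of $(SB/S)\oplus(S'B/S')$. The inclusion follows from $\langle bf,f'\rangle=\langle f,bf'\rangle$. It gives $g((SB)^\perp)\le\dim S^\perp-\dim(SB)^\perp=g(S)$.

(d) The space $P^\perp$ has codimension $c$ in $X^\perp$. So $M:=S\cap\C^T\cap P^\perp$ has dimension at least $t(S)-c$. Because $MB\subseteq SB\cap\C^T$, \eqref{eq:expand} gives $\kappa(t(S)-c)\le t(SB)$. Finally,
\[
t(SB)=\dim SB-\dim (SB)|_Y\le\dim SB-\dim S|_Y=t(S)+g(S).\qedhere
\]
\end{proof}

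\subsection{Slowly growing subspaces}

We need a linear form of Pl\"unnecke's inequality. The argument is an adaptation of that of Petridis \cite{Petridis}; see \cite{Lecouvey} for earlier linear versions. For $\tau>1$, call a subspace $X$ \emph{$\tau$-slow} if
\[
\dim XB-\dim X'B\le\tau(\dim X-\dim X')\quad\text{for every subspace }X'\subseteq X.
\]
A \emph{$\tau$-core} of a subspace $L$ is a subspace $X\subseteq L$ that maximizes $\tau\dim X-\dim XB$.

\begin{lemma}\label{lem:core}
Suppose that $X$ is a $\tau$-core of $L$. Then
\begin{enumerate}
\item[(a)] $\dim LB-\dim XB\ge\tau\dim(L/X)$; equivalently, $(\tau-1)\dim(L/X)\le g(L)-g(X)$;
\item[(b)] for every $r\ge0$, the space $XB^r$ is $\tau$-slow, and $g(XB^r)\le\tau^rg(X)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Comparing $X$ with $L$ gives (a). Comparing $X$ with its subspaces shows that $X$ is $\tau$-slow.

We claim that if a subspace $V$ is $\tau$-slow, then so is $VB$. Let $S_0\subseteq VB$ be a subspace, and let $b_1,\dots,b_n$ be a basis of $B$. Put
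\[
S_j:=S_{j-1}+b_jV,\qquad V_j:=\{v\in V:b_jv\in S_{j-1}\},
\]
so that $S_n=VB$. Multiplication by $b_j$ induces an isomorphism $V/V_j\to S_j/S_{j-1}$ and a surjection $VB/V_jB\to S_jB/S_{j-1}B$. Hence $\dim(S_jB/S_{j-1}B)\le\tau\dim(S_j/S_{j-1})$. Summing over $j$ proves the claim. The choice $S_0=V$ gives $g(VB)\le\tau g(V)$, and (b) follows by induction.
\end{proof}

\subsection{A nearly invariant subspace}

If $|Y|\le|T|$, then $g(P)$ and $t(P)+t(P^\perp)$ are both at most $2\delta$. By modifying $P$, we gain a further factor of order $\kappa$.

\begin{theorem}\label{thm:invariant}
Suppose that $\kappa\ge9$ and $|Y|\le|T|$. Then there is a subspace $L\subseteq\C^U$ with
\[
\max\left\{g(L),\ t(L)+t(L^\perp)\right\}\le\frac{48\,\delta}{\kappa-1}.
\]
\end{theorem}
\begin{proof}
Let $V$ be a $(\kappa/3)$-core of $P$, and let $X$ be a $3$-core of $V$. Put
\[
c_1:=\dim(P/V),\qquad c_2:=\dim(V/X),\qquad c:=c_1+c_2,\qquad w:=\dim(VB/XB).
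\]
We first bound $c$. Because $\kappa/3-1\ge2\kappa/9$, Lemma~\ref{lem:core}(a) gives
\begin{equation}\label{eq:cores}
g(X)\le g(V)\le g(P),\qquad 2\kappa c_1\le9\,(g(P)-g(X)),\qquad 3c_2\le w.
\end{equation}
By Lemma~\ref{lem:core}(b), we have $\dim VB^2-\dim XB^2\le\kappa w/3$ and $g(XB)\le3g(X)$. Hence
\[
g(VB)\le3g(X)+(\kappa/3-1)w.
\]
Apply Lemma~\ref{lem:basic}(d) to the inclusions $VB\subseteq P^\perp$ and $(XB)^\perp\subseteq X^\perp$. Together with Lemma~\ref{lem:basic}(c), this gives
\[
(\kappa-1)\,t(VB)\le3g(X)+(\kappa/3-1)w,\qquad(\kappa-1)\,t((XB)^\perp)\le\kappa c+g(X).
\]
By Lemma~\ref{lem:basic}(a) and $|Y|\le|T|$, we have $w\le t(VB)+t((XB)^\perp)$. Therefore
\[
2\kappa c_2\le\tfrac23\kappa w\le\kappa c+4g(X).
\]
Adding $2\kappa c_1$ and using \eqref{eq:cores}, we obtain
\begin{equation}\label{eq:codim}
\kappa c\le2\kappa c_1+4g(X)\le9g(P)-5g(X).
\end{equation}

Now let $L:=XB\cap(XB)^\perp$. By \eqref{eq:iso}, $X$ is orthogonal to $XB$, and so $X\subseteq L$. By Lemmas~\ref{lem:basic}(c) and \ref{lem:core}(b),
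\[
L^\perp=XB+(XB)^\perp\subseteq X^\perp,\qquad g(L^\perp)\le g(XB)+g(X)\le4g(X).
\]
Also $LB\subseteq(XB)^\perp B\subseteq X^\perp$. Because $XB\subseteq LB$ and $LB^2\subseteq XB^3$, we have
\[
g(LB)\le g(XB)+g(XB^2)\le12g(X).
\]
Apply Lemma~\ref{lem:basic}(d) to $LB$ and to $L^\perp$, and then use \eqref{eq:codim} and Lemma~\ref{lem:basic}(b):
\[
(\kappa-1)\left(t(LB)+t(L^\perp)\right)\le2\kappa c+16g(X)\le18g(P)+6g(X)\le24g(P)\le48\,\delta .
\]
Finally, $t(L)\le t(LB)$, and Lemma~\ref{lem:basic}(a) gives $g(L)\le t(LB)+t(L^\perp)$.
\end{proof}

\section{Minimality of the Grundmann--M\"oller formula}\label{sec:main}

We keep the notation of Section~\ref{sec:growth}, and we now bound growth from below. For a fixed $j\in I$, consider again the linear forms
\[
\lambda:=x_j/a_j,\qquad\lambda_l:=x_l-a_l\lambda\quad(l\in I).
\]
We have $\lambda_j=0$, and $\sum_l\lambda_l=s\lambda$ on $E$. So every $\bu\in U$ has the following properties.
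\begin{enumerate}
\item[(i)] If $\lambda(\bu)=0$, then $\lambda_l(\bu)\ne0$ for some $l$.
\item[(ii)] We have $\bu\in T^j$ if and only if $\lambda(\bu)\ne0$ and all of the ratios $\lambda_l(\bu)/\lambda(\bu)$ are nonnegative integers. In that case, the ratios are the coordinates $k_l$.
\end{enumerate}

\subsection{The quadratic range}

\begin{proposition}\label{prop:quadratic}
Every null rule satisfies
\[
|Y|-|T|\ge\frac{\kappa-2s-2}{(\kappa+1)(s+1)}\,|T|.
\]
\end{proposition}
\begin{proof}
Choose $j$ as in Lemma~\ref{lem:face}(b). For $\bu\in U$, consider the linear map
\[
\phi(\zeta)\ \longmapsto\ \lambda(\bu)\,\phi'(\zeta)-\phi(\zeta)\sum_{l\in I}\frac{\lambda_l(\bu)}{\zeta-l}
\]
from univariate polynomials of degree at most $s$ to a fixed finite-dimensional space of rational functions. If $\bu$ corresponds to $\bk\in T^j$, then $\prod_l(\zeta-l)^{k_l}$ is in the kernel. Conversely, suppose that some $\phi\ne0$ is in the kernel. Then $\lambda(\bu)\neq0$ by (i), and $\lambda_l(\bu)/\lambda(\bu)$ is the residue of $\phi'/\phi$ at $l$. This is a nonnegative integer, so $\bu\in T^j$ by (ii).

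Compose these maps with one generic linear map to $\C^{s+1}$. We obtain an $(s+1)\times(s+1)$ matrix $\Phi$ with entries in $B$, which is singular on $T^j$ and invertible on $U\setminus T^j$. Pointwise multiplication by $\Phi$ gives a linear map
\[
P^{\oplus(s+1)}\longrightarrow(PB)^{\oplus(s+1)}.
\]
By Lemma~\ref{lem:face}(a), we have $P|_{T^j}=\C^{T^j}$, and hence $P\cap\C^{T^j}\subseteq P^\perp\cap\C^{T^j}=\{0\}$. An element of the kernel of our map vanishes off $T^j$, so the map is injective. Its cokernel therefore has dimension $(s+1)g(P)$. Because $P|_{T^j}=\C^{T^j}$, evaluation maps this cokernel onto $\bigoplus_{\bu\in T^j}\operatorname{coker}\Phi(\bu)$. Thus $(s+1)g(P)\ge|T^j|$. By Lemmas~\ref{lem:basic}(b) and \ref{lem:face}(b),
\[
|Y|-|T|\ge g(P)-2\delta\ge\frac{\kappa|T|}{(\kappa+1)(s+1)}-\frac{2|T|}{\kappa+1}.\qedhere
\]
\end{proof}

\begin{remark}
The factor $s+1$ cannot be removed. The $s+1$ nodes with $k_0+k_1=s$ are collinear, and any $2s+3$ points of a line carry a null rule. So $|T|=s+1$ and $|Y|-|T|=1$ is possible. However, these nodes all have $\|\bk\|_\infty\ge s/2$. This is why we use $\omega(T)$ in place of $|T|$ below.
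\end{remark}

\subsection{The nearly linear range}

Nodes with small coordinates are separated from $Y$ by forms of small degree, and this forces more growth.

\begin{lemma}\label{lem:separate}
Suppose that $L\subseteq\C^U$ is a subspace, $j\in I$, and $m$ is a positive integer. Then the set $R:=\{\bk\in T^j:\|\bk\|_\infty\le m\}$ satisfies
\[
|R|\le t(L)+t(L^\perp)+(\e-1)(m+1)\,g(L).
\]
\end{lemma}
\begin{proof}
Let $D:=m+1$. The forms $\prod_{n=0}^m(\lambda_l-n\lambda)$, for $l\in I$, have degree $D$ and vanish on $R$. By (i) and (ii), they have no common zero on $Y$. So a generic linear combination gives a function $\psi\in B^D$ that vanishes on $R$ and has no zero on $Y$.

Let $\tau:=1+1/D$, let $X$ be a $\tau$-core of $L$, and let $c:=\dim(L/X)$. By Lemma~\ref{lem:core}, we have $c\le D(g(L)-g(X))$ and
\[
\dim XB^D-\dim X\le g(X)\sum_{r=0}^{D-1}\tau^r\le(\e-1)D\,g(X).
\]
Now restrict the functions in $XB^D$ to $R$. The image contains $X|_R$, which has dimension at least $|R|-t(L^\perp)-c$, by Lemma~\ref{lem:basic}(a). The kernel contains $\psi X$. This space has dimension at least $\dim X-t(L)$, because every function annihilated by $\psi$ lies in $\C^T$. Therefore
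\[
|R|-t(L)-t(L^\perp)\le c+(\e-1)D\,g(X)\le(\e-1)D\,g(L).\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:null}
Suppose that $d\ge d_0(s)$. Then every null rule $U$ satisfies $|U\setminus Z|>|U\cap Z|$.
\end{theorem}
\begin{proof}
Suppose to the contrary that $|Y|\le|T|$. Then $T$ is nonempty, because $U$ is. If $d\ge2s^2+3s-1$, then $\kappa>2s+2$, and Proposition~\ref{prop:quadratic} gives a contradiction. So we may assume that $d\ge20s\ln(5s)$. Because $20\ln5>32$, this gives
\begin{equation}\label{eq:kappa}
\kappa-1>20\left(\tfrac32+\ln s\right).
\end{equation}
In particular, $\kappa\ge9$. Take $L$ from Theorem~\ref{thm:invariant}, and let $\eta:=48\delta/(\kappa-1)$.

Let $n_m$ be the size of $\{\bk\in T:\|\bk\|_\infty\le m\}$. Apply Lemma~\ref{lem:face}(b) to this set, and use the resulting $j$ in Lemma~\ref{lem:separate}. For $m\ge1$, we get
\[
\tfrac9{10}\,n_m\le\eta+(\e-1)(m+1)\eta\le\left(\e-\tfrac12\right)(m+1)\eta,
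\]
and so $n_m\le\frac52(m+1)\eta$. Summation by parts gives
\[
\omega(T)=\sum_{m=1}^{s-1}\frac{n_m}{m(m+1)}+\frac{n_s}{s}
\le\frac52\,\eta\left(1+\sum_{m=1}^s\frac1m\right)
\le\frac{120\,(2+\ln s)}{\kappa-1}\,\delta .
\]
On the other hand, $\e\kappa/(\kappa-1)\le9\e/8<3.1$, so Theorem~\ref{thm:defect} gives
\[
\delta\le\frac{3.1\,(1+\ln s)}{\kappa-1}\,\omega(T).
\]
Because $\omega(T)>0$, we conclude that
\[
(\kappa-1)^2\le372\,(1+\ln s)(2+\ln s)<400\left(\tfrac32+\ln s\right)^2,
\]
which contradicts \eqref{eq:kappa}.
\end{proof}

\subsection{Cubature formulae and Waring rank}

We identify a cubature formula with its set of distinct nodes and their nonzero weights.

\begin{theorem}\label{thm:main}
Suppose that $s\ge1$ and $d\ge\min\{2s^2+3s-1,\ 20s\ln(5s)\}$. Then every cubature formula of degree $2s+1$ for $\Delta_d$, with nodes in $\C^d$ and weights in $\C$, has at least $\binom{d+s+1}{s}$ nodes. Equality holds only for the Grundmann--M\"oller formula \eqref{eq:GM}.
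\end{theorem}
\begin{proof}
Take $a_0=\dots=a_d=\frac12$, and embed $\C^d$ in $\mathbb P(E)$ by barycentric coordinates. The polynomials of degree at most $2s+1$ are exactly the forms of degree $2s+1$ in these coordinates. Consider a formula other than \eqref{eq:GM}. Subtract \eqref{eq:GM} from it, and discard the nodes whose weights cancel. The result is a null rule $U$.

Every point of $U\setminus Z$ is a node of the other formula. So is every point of $Z\setminus U$, because the two formulae have the same nonzero weight there. By Theorem~\ref{thm:null}, the number of its nodes is therefore at least
\begin{equation}\label{eq:count}
|U\setminus Z|+N-|U\cap Z|>N.\qedhere
\end{equation}
\end{proof}

By an affine change of variables, the same statement holds for every $d$-simplex. The next result confirms the expectation of \cite[Sec.~3]{BMMN} in the range \eqref{eq:range}, and adds uniqueness. Recall that $h_q(\by)$ is the sum of all monomials of degree $q$. The \emph{Waring rank} of a form of degree $q$ is the least number of $q$-th powers of linear forms whose sum is that form.

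\begin{cor}\label{cor:waring}
Suppose that $d\ge d_0(s)$. Then $h_{2s+1}(y_0,\dots,y_d)$ has Waring rank $\binom{d+s+1}{s}$, over both $\R$ and $\C$. Up to the order of the summands, its only decomposition of that length is
\[
h_{2s+1}(\by)=\sum_{j=0}^s\frac{(-1)^j\binom{d+2s+1}{j}}{2^{2s}(2s+1)!}
\sum_{\substack{k_0,\dots,k_d\in\Z_{\ge0}\\ k_0+\dots+k_d=s-j}}\Big(\sum_{l=0}^d(2k_l+1)y_l\Big)^{2s+1}.
\]
\end{cor}
\begin{proof}
The identity is \cite[Thm.~3.2]{BMMN}. Its coefficients can be absorbed into real linear forms, because the degree is odd. By comparing coefficients, a relation $\sum_\bu\mu_\bu(\sum_{l=0}^du_ly_l)^{2s+1}=0$ is equivalent to \eqref{eq:null}. So, after merging proportional summands, the difference between this decomposition and any other is a null rule, and \eqref{eq:count} applies.
\end{proof}

Xu and Lee \cite[Sec.~3.5]{XL} point out that the negative weights in \eqref{eq:GM} are a numerical drawback. By Theorem~\ref{thm:main}, they cannot be avoided without adding nodes. We can also bound the number that must be added.

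\begin{cor}
Suppose that $d\ge2s^2+3s-1$. Then every cubature formula of degree $2s+1$ for $\Delta_d$ with positive weights has at least
\[
\binom{d+s+1}{s}+\frac{d+2-2s^2-3s}{(s+1)(d+2)}\binom{d+s-1}{s-1}
\]
nodes.
\end{cor}
\begin{proof}
The $\binom{d+s-1}{s-1}$ nodes with $j=1$ in \eqref{eq:GM} have negative weights. So they all belong to the null rule $U$ in the proof of Theorem~\ref{thm:main}. Now bound the left side of \eqref{eq:count} by Proposition~\ref{prop:quadratic}.
\end{proof}

\begin{remark}
We never used the values of the weights in \eqref{eq:GM} to prove Theorem~\ref{thm:main}, and Theorem~\ref{thm:null} holds for all $a_0,\dots,a_d>0$. So for $d\ge d_0(s)$, every formula with node set $Z$ is the unique minimal formula of degree $2s+1$ for the functional that it represents. This covers the extension of \eqref{eq:GM} to the Jacobi weights $\prod_{j=0}^d x_j^{2a_j-1}$ in \cite{HX}, where $x_0:=1-\sum_{j=1}^dx_j$.
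\end{remark}

\section{Conclusions}\label{sec:conc}

For every odd degree $2s+1$ and every dimension $d\ge d_0(s)$, where $d_0(s)=O(s\log s)$, we obtained the following results.
\begin{itemize}
\item The minimum number of nodes of a cubature formula for the $d$-simplex is $\binom{d+s+1}{s}$, and only the Grundmann--M\"oller formula attains it.
\item The polynomial $h_{2s+1}$ in $d+1$ variables has this number as its Waring rank, and its Waring decomposition is unique.
\end{itemize}

For $s\ge2$, the conjecture remains open in the finitely many dimensions $2s\le d<d_0(s)$. In degree five, these are $4\le d\le12$. Our proof uses only the positions of the nodes, and reaching $d=2s$ may require the weights as well. We also do not know whether the border rank of $h_{2s+1}$ equals its Waring rank. In even degree, the corresponding decomposition is not always shortest (see \cite[Rem.~3.3]{BMMN}), so a different construction is needed there.

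\end{document}
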